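# Sharp Local Convergence Factors for an Outer Approximation Projection Method without Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the projection method for variational inequalities in which the constraints are linearized at each iterate. Lu and Singh proved its local linear convergence when the active gradients are linearly independent and the Jacobian is positive definite. We remove both hypotheses. Suppose that the Mangasarian–Fromovitz condition holds, or that the constraints belong to a class of convex systems that includes all convex quadratic ones. Then the method contracts locally for some constant step length, in a distance adapted to the critical cone, if and only if a second-order condition holds in which the multiplier may depend on the direction. For these problems we find the exact worst-case contraction factor at every step length. For arbitrary convex $C^2$ constraints, the same condition with the constraint curvature halved gives local linear convergence for small steps, and the coefficient one half is best possible.

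**Keywords:** variational inequality, projection method, outer approximation, nonunique multipliers, second-order condition

**AMS classification:** 65K15, 90C33

## 1 Introduction

This paper concerns variational inequalities given by a continuously differentiable map on $\mathbb R^n$ and finitely many twice continuously differentiable inequality constraints. We refer to [1] for the general theory.

Projecting onto a set with nonlinear constraints is expensive, so it is natural to project onto a linearization instead. Fukushima [2] used a halfspace containing the feasible set. Taji and Fukushima [3] linearized all the constraints and used a merit function. Lu and Singh [4] analyzed the plain iteration, which projects onto the polyhedron of all linearized constraints. They proved local Q-linear convergence for convex constraints, assuming the linear independence constraint qualification (LICQ) and a positive definite Jacobian at the solution. Their step length must be less than $2\mu/L^2$, where $\mu$ and $L$ are the modulus of positive definiteness and the norm of the Jacobian of the Lagrangian map.

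Several related results are known. Panin and Aleksandrova [5] reported local linear convergence of a method for variational inequalities under second-order sufficient conditions; we know that paper only through its abstract. For nonlinear programs, Torrisi et al. [6] proved local linear convergence of the present iteration under the LICQ, strict complementarity and a positive definite Hessian of the Lagrangian. Closest to our hypotheses is the work of Anitescu [7]. He obtained R-linear convergence of a line search version for nonlinear programs under quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ); see also [8]. Those two papers use descent of a function built from the objective, which a general variational inequality lacks. For monotone variational inequalities, Zhang, He and Muehlebach [9] and Yao et al. [10] recently proved global sublinear rates for related methods with linearized constraints.

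Our aim is to determine when the iteration of [4] contracts near a solution, and by how much, if the multiplier is not unique. The main theorem covers two situations. In the first, the MFCQ holds and the constraints may be nonconvex. In the second, the constraints are convex, and strict feasibility is required only of those that fail to be affine along the null directions of their Hessians. This includes every convex quadratic system, with no constraint qualification.

In both situations, a second-order condition on the critical cone is necessary and sufficient for local contraction. The error is measured by the distance to the solution plus a multiple of the distance to the critical cone. Under the MFCQ, the equivalence also holds without the second term. We then compute the worst-case contraction factor, with $\mu$ and $L$ measured only in critical directions and with a freely chosen multiplier in each direction. The factor is below one exactly for step lengths less than $6\mu/(4L^2-\mu^2)$, and its least value is $(1-3\mu^2/(4L^2))^{1/2}$. For gradient maps under the MFCQ, the sufficiency of the second-order condition is close to the result of [7]. To our knowledge, the equivalence and the sharp factor are new.

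Section 2 describes the algorithm. Section 3 proves the main theorem and two further results that need no constraint qualification. Section 4 gives examples which show that the constants cannot be improved.

## 2 The Algorithm

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be $C^2$, and put
$$S:=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\}.\tag{1}$$
Convexity is assumed only where stated. When the $g_i$ are convex, the variational inequality asks for $x\in S$ with
$$0\in F(x)+N_S(x),\tag{2}$$
where $N_S(x)$ is the normal cone. We call $x\in S$ a *KKT point* if $-F(x)$ is a nonnegative combination of the gradients of the constraints active at $x$. For convex constraints, every KKT point solves (2), and the converse holds under a constraint qualification. For nonconvex constraints, we seek KKT points.

Write $\ell_i(x;y):=g_i(x)+\langle\nabla g_i(x),y-x\rangle$ and
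$$S(x):=\{y\in\mathbb R^n\mid \ell_i(x;y)\le0,\ i=1,\dots,m\}.\tag{3}$$
If $g_i$ is convex, then $\ell_i(x;y)\le g_i(y)$.

Let $D$ be a symmetric positive definite matrix and put $\langle x,y\rangle_D:=x^TDy$. The associated norm and distance are $\|\cdot\|_D$ and $\operatorname{dist}_D$, and $\Pi_{C,D}$ is the associated projector onto a closed convex set $C$. For $t>0$ and $S(x)\ne\emptyset$, define
$$T_t(x):=\Pi_{S(x),D}\big(x-tD^{-1}F(x)\big).\tag{4}$$
We study the method of [4] with a constant step length.

**Algorithm.**

*Step 0.* Select $x_0$, $D$ and $t>0$. Set $k:=0$.

*Step 1.* Compute $x_{k+1}:=T_t(x_k)$.

*Step 2.* Stop if $x_{k+1}=x_k$. Otherwise increase $k$ by one and return to Step 1.

The following variant of [4, Lemma 2.1] identifies the points where the algorithm stops.

**Lemma 2.1.** *For any $t>0$, one has $T_t(x)=x$ if and only if $x$ is a KKT point.*

*Proof.* The equation says that $x\in S(x)$ and $-F(x)\in N_{S(x)}(x)$. The first condition is equivalent to $x\in S$. Since $S(x)$ is polyhedral, its normal cone at $x$ is generated by the vectors $\nabla g_i(x)$ with $g_i(x)=0$. $\square$

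## 3 Local Convergence

Fix $x^*\in S$ and let $I$ be the set of constraints active there. Put
$$f:=F(x^*),\qquad J:=\nabla F(x^*),\qquad a_i:=\nabla g_i(x^*),\qquad H_i:=\nabla^2g_i(x^*).$$
The multiplier set and the critical cone are
$$\Lambda:=\Big\{\lambda\in\mathbb R^I_+\ \Big|\ f+\sum_{i\in I}\lambda_ia_i=0\Big\},\qquad K:=\{v\mid\langle f,v\rangle=0,\ \langle a_i,v\rangle\le0,\ i\in I\}.$$
Let $H(\lambda):=\sum_{i\in I}\lambda_iH_i$ and $M(\lambda):=J+H(\lambda)$. Our second-order condition is
$$\Lambda\ne\emptyset,\ \text{ and for each } v\in K\setminus\{0\}\text{ there is }\lambda\in\Lambda\text{ with }v^TM(\lambda)v>0.\tag{5}$$
For nonlinear programs under the MFCQ, this is the known characterization of quadratic growth [11].

The two situations mentioned in the introduction are as follows.

**(A1)** There is $d\in\mathbb R^n$ with $\langle a_i,d\rangle<0$ for all $i\in I$.

**(A2)** All $g_i$ are convex, and there is $\hat x\in S$ such that each $i\in I$ with $g_i(\hat x)=0$ has the property
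$$H_iv=0\ \Longrightarrow\ g_i(x^*+sv)=s\langle a_i,v\rangle\ \text{ for all small }s>0.\tag{6}$$

Condition (A1) is the MFCQ, and it makes $\Lambda$ compact. Property (6) holds for convex quadratic functions. It also holds for functions $h(Ax)+\langle b,x\rangle$ with $\nabla^2h$ positive definite, such as the log-sum-exp constraints of geometric programming. Any system of such constraints satisfies (A2) with $\hat x=x^*$, even if $\Lambda$ is unbounded.

**Definition 3.1.** *For $c\ge0$, let $V_c(x):=\|x-x^*\|_D+c\operatorname{dist}_D(x-x^*,K)$. The contraction factor $q(t)$ is the infimum of the numbers $\sigma\ge0$ for which there is $c\ge0$ such that $T_t(x)$ is defined and*
$$V_c(T_t(x))\le\sigma V_c(x)\quad\text{for all }x\text{ near }x^*.\tag{7}$$
*The factor $q_0(t)$ is defined in the same way with $c=0$.*

Thus $q(t)\le q_0(t)$, and the proof in [4] is an estimate of $q_0(t)$. If (7) holds with $\sigma<1$, then the small sublevel sets of $V_c$ are invariant neighborhoods of $x^*$. For $x_0$ in such a set, $V_c(x_k)$ converges Q-linearly to zero and
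$$\|x_k-x^*\|_D\le(1+c)\sigma^k\|x_0-x^*\|_D.$$

Replacing $x$ by $D^{1/2}(x-x^*)$ and $F$ by $D^{-1/2}F$ preserves the algorithm and all our hypotheses. In every proof except that of Proposition 3.1, we therefore take $x^*=0$ and $D=I_n$, and we omit the subscript $D$.

**Lemma 3.1.** *Let $\Lambda\neq\emptyset$ and $t>0$. Suppose that (A1) holds or that all $g_i$ are convex. Then $T_t$ is defined near $x^*$, and there is $\kappa>0$ such that, for all $x$ near $x^*$,*
$$\|T_t(x)-x^*\|_D\le\kappa\|x-x^*\|_D,\qquad\operatorname{dist}_D(T_t(x)-x^*,K)\le\kappa\|x-x^*\|_D^2.\tag{8}$$

*Proof.* Lemma 2.1 covers $x=0$. Write $x=sv$ with $\|v\|=1$ and $s>0$. For $i\in I$, Taylor expansion of $g_i$ and $\nabla g_i$ gives, uniformly in $v$ and $z$,
$$\ell_i(sv;sz)=s\langle a_i,z\rangle+s^2\langle H_iv,z-v/2\rangle+o(s^2)(1+\|z\|).\tag{9}$$
For $i\notin I$, we have $\ell_i(x;y)<0$ whenever $x$ and $y$ are near $0$.

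For small $s$ there is $z_0=O(s)$ with $sz_0\in S(x)$. In the convex case take $z_0=0$. Under (A1), scale $d$ so that $\langle a_i,d\rangle<-\|H_i\|$ for all $i\in I$; then (9) shows that $z_0=sd$ works. Hence $T_t(x)$ exists, and we write it as $sw$.

The variational characterization of the projection gives
$$\frac ts\langle f,w-z\rangle\le\langle v-w-tJv+o(1),\,w-z\rangle\quad\text{whenever }sz\in S(x).\tag{10}$$
Fix $\lambda\in\Lambda$. Multiplying the inequalities $\ell_i(x;sw)\le0$ by $\lambda_i$ and adding, we obtain from (9)
$$\frac1s\langle f,w\rangle\ge\langle H(\lambda)v,w-v/2\rangle+o(1)(1+\|w\|).\tag{11}$$
Equality holds here if $\ell_i(x;sw)=0$ whenever $\lambda_i>0$.

Taking $z=z_0$ in (10) and using (11) yields $\|w\|^2\le O(1)(1+\|w\|)$, so $w$ is bounded. The same two inequalities then give $\langle f,w\rangle=O(s)$, and (9) gives $\langle a_i,w\rangle\le O(s)$ for $i\in I$. By Hoffman's lemma [12], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation. Hence $\operatorname{dist}(w,K)=O(s)$. $\square$

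By (8), the second term of $V_c$ is of second order after one step. In particular, (7) implies
$$\|x_{k+1}-x^*\|_D\le\sigma\|x_k-x^*\|_D+O(\|x_{k-1}-x^*\|_D^2).$$
If $K=\{0\}$, then (8) gives local quadratic convergence for every $t>0$. This is the case in [4, Example 4.1], where the iteration count was found to be insensitive to the step length.

The analysis in [4] uses a B-derivative of the projector, obtained from the LICQ. We use limits of difference quotients instead.

**Definition 3.2.** *A pair $(v,w)$ is a limit pair for $T_t$ if there are points $x_j\to x^*$, $x_j\neq x^*$, such that, with $s_j:=\|x_j-x^*\|_D$,*
$$v_j:=\frac{x_j-x^*}{s_j}\to v,\qquad w_j:=\frac{T_t(x_j)-x^*}{s_j}\to w.$$

Under the hypotheses of Lemma 3.1, every sequence $x_j\to x^*$ with $x_j\ne x^*$ has a subsequence that generates a limit pair. Moreover, every limit pair satisfies $\|v\|_D=1$ and $w\in K$.

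The next theorem locates $w$. Part (b) is a case of the selection of multipliers by directions that is familiar in sensitivity analysis [11, 13]. We prove it directly, because we also need it for unbounded $\Lambda$. Part (c) is the key estimate. It comes from the observation that, by (9), linearization at $x^*+sv$ produces no second-order term at the midpoint $x^*+sv/2$.

**Theorem 3.1.** *Let $\Lambda\ne\emptyset$, let $(v,w)$ be a limit pair for $T_t$, and put $u(\lambda):=v-tD^{-1}M(\lambda)v$.*

*(a) If all $g_i$ are convex, then $\langle w-u(\lambda),w\rangle_D\le\frac t2v^TH(\lambda)v$ for every $\lambda\in\Lambda$.*

*(b) Under (A1), there is $\nu\in\Lambda$ such that*
$$w=\Pi_{K,D}(u(\nu)),\qquad(w-v/2)^TH(\nu)v=\max_{\lambda\in\Lambda}\,(w-v/2)^TH(\lambda)v.\tag{12}$$
*The same is true under (A2), provided that the pair is generated by points $x_j=x^*+s_jv$ and that $\sup_{\lambda\in\Lambda}v^TH(\lambda)v<\infty$.*

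*(c) Under (A1) or (A2), if $v\in K$, then*
$$\langle w-u(\lambda),\,w-v/2\rangle_D\le0\quad\text{for every }\lambda\in\Lambda.\tag{13}$$

*Proof.* (a) Take $z=0$ in (10), apply (11), and pass to the limit. This gives
$$t\langle H(\lambda)v,w-v/2\rangle\le\langle v-w-tJv,w\rangle,$$
which is the assertion.

(b) The projection problem has linear constraints, and for large $j$ those with $i\notin I$ are inactive at its solution. So there are $\nu^j\in\mathbb R^I_+$ with
$$F(x_j)+\frac{s_j}t(w_j-v_j)+\sum_{i\in I}\nu_i^j\nabla g_i(x_j)=0,\qquad\nu_i^j\,\ell_i(x_j;s_jw_j)=0.\tag{14}$$

Under (A2) we choose these multipliers with some care. Let $I_0:=\{i\in I\mid g_i(\hat x)=0,\ H_iv=0\}$. For $i\in I_0$, the function $g_i-\langle a_i,\cdot\rangle$ is nonnegative, and by (6) it vanishes at $x_j=s_jv$ for large $j$. Hence $\nabla g_i(x_j)=a_i$. By Carathéodory's theorem, we can shrink the support of $\nu^j$ within $I_0$, keeping (14), until the vectors $a_i$ with $i\in I_0$ and $\nu^j_i>0$ are linearly independent.

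In both cases, pass to a subsequence on which the support $B$ of $\nu^j$ is constant. We claim that $\{\nu^j\}$ is bounded. Otherwise, dividing (14) by $\|\nu^j\|$ and taking a limit produces a nonzero $\xi\ge0$, supported in $B$, with $\sum_i\xi_ia_i=0$. This contradicts (A1). Under (A2), it gives
$$0=\sum_i\xi_i\langle a_i,\hat x\rangle\le\sum_i\xi_ig_i(\hat x),$$
so $\xi_i>0$ implies $g_i(\hat x)=0$. Also, $\xi$ is a recession direction of $\Lambda$, so the finiteness of the supremum forces $v^TH(\xi)v\le0$. Each $H_i$ is positive semidefinite, and therefore $\xi_i>0$ implies $H_iv=0$. Thus $\xi$ is supported in $B\cap I_0$, contrary to linear independence. This proves the claim.

We may now assume $\nu^j\to\nu$, and (14) gives $\nu\in\Lambda$. Put $b_j:=(f+\sum_i\nu^j_ia_i)/s_j$. Expanding (14) to first order shows that $tb_j\to u(\nu)-w$. By the definition of $K$, we have $\langle b_j,z\rangle\le0$ for all $z\in K$. For $i\in B$, the equation $\ell_i(x_j;s_jw_j)=0$ and (9) give $\langle a_i,w\rangle=0$. Since $w\in K$, it follows that $\langle b_j,w\rangle=0$. Hence $u(\nu)-w$ lies in the polar of $K$ and is orthogonal to $w$, which means $w=\Pi_K(u(\nu))$.

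Finally, $\nu$ is supported in $B$, so (11) holds with equality for $\nu$. Thus
$$\langle f,w_j\rangle/s_j\to\langle H(\nu)v,w-v/2\rangle.$$
Comparing this with (11) for any other $\lambda\in\Lambda$ gives the second relation in (12).

(c) Under (A1), take $\nu$ from (b). Since $v/2\in K$, the first relation in (12) gives $\langle w-u(\nu),w-v/2\rangle\le0$. The second gives $\langle u(\nu)-u(\lambda),w-v/2\rangle\le0$. Their sum is (13).

Under (A2), fix $\theta\in(0,1/2)$ and put $r_{ij}:=\ell_i(x_j;\theta s_jv)$ for $i\in I$. Since $v\in K$, (9) yields
$$r_{ij}\le s_j^2\big[(\theta-\tfrac12)v^TH_iv+o(1)\big].$$
In particular, the positive part of $r_{ij}$ is $o(s_j^2)$.

If $g_i(\hat x)=0$, then $r_{ij}\le0$ for large $j$. Indeed, when $H_iv\ne0$ this follows from the last display, because $v^TH_iv>0$. When $H_iv=0$, convexity and (6) give
$$r_{ij}\le g_i(\theta s_jv)=\theta s_j\langle a_i,v\rangle\le0.$$

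We can therefore choose $\delta_j\ge0$ with $\delta_j=o(s_j^2)$ such that $r_{ij}\le\delta_j|g_i(\hat x)|$ for all $i\in I$ and all large $j$. Define $z_j$ by
$$s_jz_j:=(1-\delta_j)\theta s_jv+\delta_j\hat x.$$
The function $\ell_i(x_j;\cdot)$ is affine, and $\ell_i(x_j;\hat x)\le g_i(\hat x)$. So $s_jz_j$ satisfies the linearized constraints with $i\in I$. For large $j$ it satisfies the others too, because it tends to $0$.

Moreover, $z_j\to\theta v$ and $\langle f,z_j\rangle/s_j=\delta_j\langle f,\hat x\rangle/s_j^2\to0$. Using $z_j$ in (10), applying (11) and passing to the limit, we get
$$t\langle H(\lambda)v,w-v/2\rangle\le\langle v-w-tJv,\,w-\theta v\rangle.$$
Letting $\theta\uparrow1/2$ proves (13). $\square$

Under (A1), with $\Lambda\neq\emptyset$, let $\Phi_t(v)$ be the unique solution of the strongly convex program
$$\min_{z\in K}\ \frac1{2t}\|z-v\|_D^2+z^TJv+\max_{\lambda\in\Lambda}\,(z-v/2)^TH(\lambda)v.\tag{15}$$
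If $w$ and some $\nu\in\Lambda$ satisfy (12), then $w$ minimizes the minorant obtained by fixing $\lambda=\nu$, and this minorant is exact at $w$. Hence $w=\Phi_t(v)$. The limit pairs are therefore exactly the pairs $(v,\Phi_t(v))$ with $\|v\|_D=1$.

Limit pairs determine both contraction factors.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, $q_0(t)$ is the maximum of $\|w\|_D$ over all limit pairs $(v,w)$. The factor $q(t)$ is the supremum of $\|w\|_D$ over the limit pairs with $v\in K$, taken to be $0$ if $K=\{0\}$.*

*Proof.* The first assertion holds because $q_0(t)=\limsup_{x\to0}\|T_t(x)\|/\|x\|$.

Let $\bar q$ be the supremum in the second assertion. If (7) holds and $(v,w)$ is a limit pair with $v\in K$, then dividing (7) by $s_j$ and passing to the limit gives $\|w\|\le\sigma$. Thus $\bar q\le q(t)$.

Conversely, let $\bar q<\sigma'<\sigma$. There is $\eta>0$ such that $\|T_t(x)\|\le\sigma'\|x\|$ whenever $\|x\|\le\eta$ and $\operatorname{dist}(x,K)\le\eta\|x\|$. Otherwise some limit pair would have $v\in K$ and $\|w\|\ge\sigma'$. For the remaining $x$ near $0$, (8) gives $\|T_t(x)\|\le(\kappa/\eta)\operatorname{dist}(x,K)$.

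With $c:=\kappa/(\sigma'\eta)$, both cases yield $\|T_t(x)\|\le\sigma'V_c(x)$. By (8) again,
$$V_c(T_t(x))\le\sigma'V_c(x)+c\kappa\|x\|^2\le\sigma V_c(x)$$
for all $x$ near $0$. $\square$

We can now state the main result. Let $P$ be the $D$-orthogonal projector onto the linear span of $K$. We call numbers $0<\mu\le L$ *admissible* if $\Lambda\ne\emptyset$ and, for each $v\in K$ with $\|v\|_D=1$, there is $\lambda\in\Lambda$ with
$$v^TM(\lambda)v\ge\mu,\qquad\|PD^{-1}M(\lambda)v\|_D\le L.\tag{16}$$
Nothing is required of the other multipliers.

**Theorem 3.2.** *Let $x^*\in S$ satisfy (A1) or (A2), and let $D$ be symmetric positive definite.*

*(a) The following statements are equivalent:*

- *(i) $q(t)<1$ for some $t>0$;*
- *(ii) condition (5) holds;*
- *(iii) admissible numbers $\mu,L$ exist;*
- *(iv) $q(t)<1$ for all sufficiently small $t>0$.*

*Under (A1), they remain equivalent when $q$ is replaced by $q_0$.*

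*(b) If $\mu,L$ are admissible, then for every $t>0$,*
$$q(t)\le\rho(t):=\frac12\Big(\frac94-3t\mu+t^2L^2\Big)^{1/2}+\frac12\Big(\frac14-t\mu+t^2L^2\Big)^{1/2}.\tag{17}$$
*One has $\rho(t)<1$ exactly when*
$$t<\bar t:=\frac{6\mu}{4L^2-\mu^2}.$$
*The minimum of $\rho$ is $(1-3\mu^2/(4L^2))^{1/2}$, attained at $t=3\mu/(4L^2)$.*

*(c) If $\Lambda=\{\lambda\}$, then $q_0(t)\le\|I_n-tD^{-1}M(\lambda)\|_D$. In this case $q(t)\le(1-2t\mu+t^2L^2)^{1/2}$ for all admissible $\mu,L$.*

*Proof.* We begin with (b). Let $(v,w)$ be a limit pair with $v\in K$. Choose $\lambda$ as in (16), and put $u:=v-tPM(\lambda)v$. Since $w-v/2$ lies in the span of $K$, (13) gives $\langle w-u,w-v/2\rangle\le0$. So $w$ lies in the ball that has the segment $[v/2,u]$ as a diameter, and
$$\|w\|\le\tfrac12\|u+v/2\|+\tfrac12\|u-v/2\|.$$
For $\alpha>0$, (16) gives
$$\|\alpha v-tPM(\lambda)v\|^2\le\alpha^2-2\alpha t\mu+t^2L^2.$$
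Taking $\alpha=3/2$ and $\alpha=1/2$ and applying Lemma 3.2 proves (17).

Put $\omega:=(L^2-\mu^2)^{1/2}$. The number $2\rho(t)$ is the sum of the distances from the point $(1-t\mu,t\omega)$ to the points $(\pm1/2,0)$. It is less than $2$ exactly when this point lies inside the ellipse $X^2+\frac43Y^2=1$, that is, when $t<\bar t$.

Also, $2\rho(t)$ is the sum of the lengths of the vectors
$$\Big(\frac{3\mu}{2L}-tL,\ \frac{3\omega}{2L}\Big)\quad\text{and}\quad\Big(tL-\frac{\mu}{2L},\ \frac{\omega}{2L}\Big).$$
By the triangle inequality, it is at least $(4-3\mu^2/L^2)^{1/2}$. Equality holds at $t=3\mu/(4L^2)$, where the first vector is three times the second.

We turn to (a). Part (b) shows that (iii) implies (iv), and clearly (iv) implies (i).

Suppose (ii) holds. If $K=\{0\}$, then any $0<\mu\le L$ are admissible. Otherwise, finitely many of the open sets $\{v\mid v^TM(\lambda)v>0\}$, $\lambda\in\Lambda$, cover the unit vectors of $K$. Let $\Lambda_0$ be the corresponding finite set of multipliers. Then
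$$\mu:=\min_{v\in K,\,\|v\|=1}\ \max_{\lambda\in\Lambda_0}v^TM(\lambda)v,\qquad L:=\max_{\lambda\in\Lambda_0}\|M(\lambda)\|$$
are admissible, so (iii) holds.

Suppose (i) holds. Then (7) gives $T_t(0)=0$, so $\Lambda\ne\emptyset$ by Lemma 2.1. If (5) fails, there is a unit vector $v\in K$ with $v^TM(\lambda)v\le0$ for all $\lambda\in\Lambda$. In particular, $v^TH(\lambda)v$ is bounded above on $\Lambda$. Take a limit pair $(v,w)$ generated by points $s_jv$. Theorem 3.1(b) applies under either hypothesis and gives $w=\Pi_K(u(\nu))$ for some $\nu\in\Lambda$. Since $u(\nu)-w$ lies in the polar of $K$,
$$\|w\|\ge\langle w,v\rangle\ge\langle u(\nu),v\rangle=1-t\,v^TM(\nu)v\ge1.$$
Lemma 3.2 now gives $q(t)\ge1$, a contradiction. Hence (i) implies (ii).

Since $q\le q_0$, the last assertion of (a) will follow once we show that (A1) and (5) give $q_0(t)<1$ for all small $t$. Suppose not. Then there are $t_l\downarrow0$ and limit pairs $(v_l,w_l)$ for $T_{t_l}$ with $\|w_l\|\ge1$. Let $\nu_l$ be the multipliers in (12). The projection $w_l$ is orthogonal to its residual, so
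$$\|w_l\|^2-1+\|w_l-v_l\|^2=-2t_l\langle M(\nu_l)v_l,w_l\rangle.$$
The set $\Lambda$ is compact, and $\{w_l\}$ is bounded by (12). Hence $w_l-v_l\to0$ and $\langle M(\nu_l)v_l,w_l\rangle\le0$.

Along a subsequence, $\nu_l\to\nu\in\Lambda$, and both $v_l$ and $w_l$ tend to a unit vector $v\in K$. Then $v^TM(\nu)v\le0$. By the second relation in (12), $\nu$ maximizes $v^TH(\lambda)v$, and hence $v^TM(\lambda)v$, over $\Lambda$. This contradicts (5).

For (c), uniqueness of the multiplier excludes any nonzero $\xi\ge0$ with $\sum_i\xi_ia_i=0$. By Gordan's theorem of the alternative, (A1) holds. Every limit pair therefore satisfies $w=\Pi_K(v-tM(\lambda)v)$, and so $\|w\|\le\|P(v-tM(\lambda)v)\|$. Both bounds follow from Lemma 3.2. $\square$

Part (c) contains the main theorem of Lu and Singh [4, Theorem 3.2]. Without uniqueness of the multiplier, part (b) recommends three quarters of their step length $\mu/L^2$. Example 4.2 shows that the bound (17) is attained.

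The necessity in (a) concerns contraction at each step. Under (A1), a strict violation of (5) also rules out uniform R-linear estimates, for a suitable matrix $D$.

**Proposition 3.1.** *Suppose that (A1) holds, $\Lambda\neq\emptyset$, and $\max_{\lambda\in\Lambda}v^TM(\lambda)v<0$ for some $v\in K$. Then there is $D$ such that, for every $t>0$ and every $k\ge1$, the iterates starting at $x_0=x^*+sv$ satisfy*
$$\lim_{s\downarrow0}\frac{\|x_k-x^*\|_D}{\|x_0-x^*\|_D}=(1+t)^k.$$

*Proof.* Let $\nu$ attain the maximum and put $b:=-M(\nu)v$, so that $b^Tv>0$. The matrix
$$D:=\frac{bb^T}{b^Tv}+I_n-\frac{vv^T}{v^Tv}$$
is positive definite and satisfies $Dv=-M(\nu)v$. Rescale $v$ so that $\|v\|_D=1$. Then $w:=(1+t)v$ equals $u(\nu)$ and satisfies (12). Hence $\Phi_t(v)=(1+t)v$. Induction on $k$ now gives $(x_k-x^*)/s\to(1+t)^kv$. $\square$

Next we consider arbitrary convex constraints. Example 4.4 shows that (5) is then no longer sufficient. Half of the curvature of the constraints can still be used.

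**Theorem 3.3.** *Let all $g_i$ be convex and let $\Lambda\ne\emptyset$.*

*(a) Suppose that for each nonzero $v\in K$ there is $\lambda\in\Lambda$ with $v^T\big(J+\frac12H(\lambda)\big)v>0$. Then $q_0(t)<1$ for all sufficiently small $t>0$.*

*(b) Suppose that $J$ is positive definite, and take any $\lambda\in\Lambda$. Let $\mu_F$ and $\mu$ be the minima of $v^TJv$ and $v^TM(\lambda)v$ over $\|v\|_D=1$, and let $L:=\|D^{-1}M(\lambda)\|_D$. Then*
$$q_0(t)\le\big(1-t(\mu+\mu_F)+t^2L^2\big)^{1/2}.$$

*Proof.* For every limit pair and every $\lambda\in\Lambda$, Theorem 3.1(a) can be written as
$$\|w\|^2-1+\|w-v\|^2\le-t\big(2\langle M(\lambda)v,w\rangle-v^TH(\lambda)v\big).\tag{18}$$

If (a) fails, there are $t_l\downarrow0$ and corresponding limit pairs $(v_l,w_l)$ with $\|w_l\|\ge1$. For a fixed $\lambda$, (18) gives
$$\|w_l-v_l\|^2\le O(t_l)(1+\|w_l-v_l\|).$$
Along a subsequence, $v_l$ and $w_l$ therefore tend to the same unit vector $v\in K$. The left side of (18) is nonnegative for these pairs. Dividing by $t_l$ and passing to the limit gives $v^T(2J+H(\lambda))v\le0$ for every $\lambda\in\Lambda$, a contradiction.

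For (b), Theorem 3.1(a) and the inequality $\|w\|^2-\|u\|^2\le2\langle w-u,w\rangle$ give
$$\|w\|^2\le\|u(\lambda)\|^2+t\,v^TH(\lambda)v=1-t\,v^T(M(\lambda)+J)v+t^2\|M(\lambda)v\|^2.$$
Lemma 3.2 completes the proof. $\square$

So, for the step length $\mu/L^2$ recommended in [4], the LICQ there can be replaced by the mere existence of a multiplier. By Lemma 2.1, that requirement is necessary.

The full curvature becomes usable, with neither convexity nor a constraint qualification, if one adds a slack variable. This is the elastic mode of nonlinear programming; see [14]. For $\beta>0$, consider the problem in $(x,r)\in\mathbb R^{n+1}$ with map $(F(x),\beta)$ and constraints
$$g_i(x)-r\le0\quad(i=1,\dots,m),\qquad-r\le0.$$
Apply the algorithm to it with the matrix $\operatorname{diag}(D,1)$.

**Corollary 3.1.** *Let the $g_i$ be arbitrary $C^2$ functions and let (5) hold. Choose a nonempty bounded set $\Lambda_0\subset\Lambda$ and numbers $\mu,L$ that are admissible with multipliers taken from $\Lambda_0$. If $\beta>\sup_{\lambda\in\Lambda_0}\sum_i\lambda_i$, then the factors of the enlarged problem at $(x^*,0)$ satisfy $q(t)\le\rho(t)$ for all $t>0$, and $q_0(t)<1$ for all sufficiently small $t>0$.*

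*Proof.* The covering argument in the proof of Theorem 3.2 shows that $\Lambda_0$, $\mu$ and $L$ exist. The enlarged problem satisfies (A1) with $d=(0,1)$. Each $\lambda\in\Lambda_0$ gives it the multiplier $(\lambda,\beta-\sum_i\lambda_i)$, with associated matrix $\operatorname{diag}(M(\lambda),0)$.

A critical direction $(v,r)$ satisfies $r\ge0$, $\langle a_i,v\rangle\le r$ for $i\in I$, and
$$\beta r=-\langle f,v\rangle=\sum_i\lambda_i\langle a_i,v\rangle\le r\sum_i\lambda_i.$$
Hence $r=0$, and the critical cone is $K\times\{0\}$. Thus $\mu,L$ remain admissible, and Theorem 3.2 applies. $\square$

The step range $t<\bar t$ and the bound $\rho(t)$ do not deteriorate as $\beta$ grows, although the neighborhood of convergence may depend on $\beta$.

## 4 Examples

The first three examples have a common form. Let $D=I_3$, write $x=(y,r)\in\mathbb R^2\times\mathbb R$, and put
$$F(y,r)=(J_0y,\ \mu r-1),\qquad g_l(y,r)=r+\tfrac12\langle y,G_ly\rangle,\tag{19}$$
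where $\mu>0$ and the matrices $G_l$ are symmetric positive semidefinite. At $x^*=0$, both (A1) and (A2) hold. The set $\Lambda$ is the unit simplex, and $K=\mathbb R^2\times\{0\}$. We identify $K$ with $\mathbb R^2$, and also with $\mathbb C$.

**Example 4.1.** Here no single multiplier satisfies the second-order condition, as in an example of Anitescu [7]. Let $\mu=1/2$, $J_0=-I_2$ and $G_l=2d_ld_l^T$, where $d_1,d_2,d_3$ are the unit vectors at angles $0,\pi/3,2\pi/3$.

On $K$, the Jacobian is negative definite and every $M(\lambda)$ has trace zero. However, each unit vector $v$ satisfies $\langle d_l,v\rangle^2\ge3/4$ for some $l$, and $G_l-I_2$ is a reflection. So $\mu=1/2$ and $L=1$ are admissible. Theorem 3.2 gives local linear convergence for $t<4/5$, and $q(3/8)\le\sqrt{13}/4$.

**Example 4.2.** For all $0<\mu\le L$ and $t>0$, two constraints suffice for equality in (17). Put $\omega:=(L^2-\mu^2)^{1/2}$ and $u:=1-t\mu+\mathrm it\omega$. On the circle with diameter $[1/2,u]$, let $w$ be a point farthest from $0$. Then
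$$|w|=\rho(t),\qquad\langle u-w,w-1/2\rangle=0.$$

Choose $\gamma\ge0$ so that $h:=\gamma+(u-w)/t$ has positive real part. In (19), let $J_0$ be multiplication by $\mu-\gamma-\mathrm i\omega$, and let
$$G_1=\gamma I_2,\qquad G_2=\frac{hh^T}{\operatorname{Re}h}.$$
The multiplier $(1,0)$ shows that $\mu,L$ are admissible. For $v=1$ we have $(G_2-G_1)v=(u-w)/t$, so (12) holds with $\nu=(0,1)$. Therefore $\Phi_t(1)=w$ and $q(t)=\rho(t)$.

If $\operatorname{Re}w<1$, we may take $\gamma<\mu$, which makes $\nabla F$ positive definite. This is possible when $\mu<L$ and $t$ is slightly larger than $\bar t$, because at $t=\bar t$ the point $w$ is nonreal and has modulus one. Since then $\bar t<2\mu/L^2$, the contraction proved in [4] can fail within the step range of [4], computed from the multiplier $(1,0)$, once the LICQ is weakened to Slater's condition.

**Example 4.3.** For $\mu<L$ and $t\le1/\mu$, the factor $\rho(t)$ is also sharp along whole sequences of iterates. Keep $u$ and $w$ from Example 4.2. Let $0<\theta_1<\theta_2<\pi$ be the arguments of $u+1/2$ and $u-1/2$. Put
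$$\theta:=\frac{\theta_1+\theta_2}2,\qquad\Delta:=\frac{\theta_2-\theta_1}2,\qquad R:=|u-1/2|.$$
Since $\operatorname{Re}u\ge0$, we have $\theta\le\pi/2$. From $w=\rho(t)e^{\mathrm i\theta_1}$ we obtain
$$w-\tfrac12=R\cos\Delta\,e^{\mathrm i\theta},\qquad u-w=\mathrm iR\sin\Delta\,e^{\mathrm i\theta}=\frac{t\gamma}2\big(e^{\mathrm i\theta}\cos\theta-1\big),$$
where now $\gamma:=2R\sin\Delta/(t\sin\theta)>0$.

Let $J_0$ again be multiplication by $\mu-\gamma-\mathrm i\omega$. In (19), use the matrix $\gamma I_2$ together with the matrices
$$G_\zeta y:=\frac\gamma2\big(y+\zeta\bar y\cos\theta\big),\qquad\zeta^N=1.$$
These are positive semidefinite, because $y\mapsto\zeta\bar y$ is a reflection. The multiplier concentrated on $\gamma I_2$ shows that $\mu,L$ are admissible.

First let $\zeta$ range over the whole unit circle. For $|v|=1$ and $p:=z-v/2$, the maximum in (15) becomes
$$\max\Big\{\gamma\langle v,p\rangle,\ \frac\gamma2\big(\langle v,p\rangle+|p|\cos\theta\big)\Big\}.$$
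At $v=1$ and $z=w$, the two entries agree, and the maximum is attained by $G_\zeta$ with $\zeta=e^{\mathrm i\theta}$. This matrix maps $1$ to $\gamma+(u-w)/t$, so $w$ solves the resulting program. By rotational invariance, the solution for any unit vector $v$ is $wv$.

Restricting $\zeta$ to the $N$th roots of unity lowers the objective by at most $\varepsilon_N|z-v/2|$, where $\varepsilon_N:=\frac\gamma2(1-\cos(\pi/N))$. Both objectives are strongly convex with modulus $1/t$, so
$$|\Phi_t(v)-wv|^2\le t\varepsilon_N|\Phi_t(v)-v/2|.$$
Given $0<\sigma<\rho(t)$, we can therefore fix $N$ so that $|\Phi_t(v)|>\sigma$ for all unit vectors $v\in K$.

As in the proof of Lemma 3.2, there is $\eta>0$ such that $\|T_t(x)\|\ge\sigma\|x\|$ whenever $\|x\|\le\eta$ and $\operatorname{dist}(x,K)\le\eta\|x\|$. By (8), the last condition passes from $x$ to $T_t(x)$ when $x$ lies in a sufficiently small ball. Hence every sequence starting in $K\setminus\{0\}$ satisfies $\|x_{k+1}\|\ge\sigma\|x_k\|$ for as long as it stays in that ball.

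If $\bar t<t\le1/\mu$, we may take $\sigma>1$, and the iterates leave the ball. This range of $t$ is nonempty when $L/\mu>\sqrt7/2$.

**Example 4.4.** The coefficient $1/2$ in Theorem 3.3(a) cannot be replaced by any $\tau\in(1/2,1]$, even for $C^\infty$ data. Choose $1/2<b<\alpha<\tau$ and $\varepsilon\in(0,1)$ with $b(1+\varepsilon)<\alpha$. For $j\ge0$, define points and affine functions on $\mathbb R^2$ by
$$p_j:=(\varepsilon^j,-b\varepsilon^{2j}),\qquad e_j(y,r):=r+b(1+\varepsilon)\varepsilon^jy-b\varepsilon^{2j+1}.$$
Let $\chi(s):=s\exp(-1/s)$ for $s>0$, and $\chi(s):=0$ otherwise. This function is convex and $C^\infty$. Put $F(y,r):=(-\alpha y,\ r-1)$ and
$$g_1:=r+\frac{y^2}2,\qquad g_2:=\sum_{l\text{ even}}2^{-l}\chi(e_l),\qquad g_3:=\sum_{l\text{ odd}}2^{-l}\chi(e_l).$$

Both series converge locally uniformly with all their derivatives. Since $e_l(0)<0$, the functions $g_2$ and $g_3$ vanish at $x^*=0$ together with all their derivatives. Thus $\Lambda=\{1\}\times\mathbb R^2_+$, and $J+\tau H(\lambda)=\operatorname{diag}(\tau-\alpha,1)$ is positive definite for every multiplier.

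We have
$$e_l(p_j)=-b(\varepsilon^j-\varepsilon^l)(\varepsilon^j-\varepsilon^{l+1}).$$
This is zero for $l\in\{j-1,j\}$, and at most $-b\varepsilon^{2j}(1-\varepsilon)^2$ for all other $l$. So near $p_j$, only the terms with $l\in\{j-1,j\}$ contribute to $g_2$ and $g_3$. Also, $g_1(p_j)<0$. Because $b(1+\varepsilon)<\alpha<b(1+1/\varepsilon)$, for large $j$ the vector
$$-F(p_j)=(\alpha\varepsilon^j,\ 1+b\varepsilon^{2j})$$
lies in the interior of the cone generated by $\nabla e_{j-1}$ and $\nabla e_j$.

Fix such a $j$, any $D$ and any $t>0$. Let $x$ satisfy $0<e_l(x)<\delta$ for $l=j-1,j$, where $\delta$ is small. The linearizations of $g_2$ and $g_3$ at $x$ are the constraints
$$e_l(x')\le\frac{e_l(x)}{1+e_l(x)},\qquad l=j-1,j.$$
Let $x'$ satisfy both with equality. For small $\delta$, both $x$ and $x'$ are close to $p_j$. Then $\ell_1(x;x')<0$, and $-F(x)-D(x'-x)/t$ lies in the cone above. Hence $T_t(x)=x'$.

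The iterates starting at such a point therefore satisfy
$$e_l(x_k)=\frac{e_l(x_0)}{1+k\,e_l(x_0)},\qquad l=j-1,j.$$
They converge sublinearly to $p_j\ne x^*$. Since $p_j\to x^*$, such starting points occur in every neighborhood of $x^*$. The case $\tau=1$ shows that Theorem 3.2 is false for general convex constraints.

## 5 Conclusions

Under (A1) or (A2), the outer approximation projection method contracts locally for some step length, in the sense of Definition 3.1, exactly when the second-order condition (5) holds. For given admissible constants, its worst-case factor is $\rho(t)$. The loss of a unique multiplier thus has an exact cost: the bound on the step length falls from $2\mu/L^2$ to $6\mu/(4L^2-\mu^2)$, and the best step length falls by one quarter. For general convex constraints, one can rely on half of their curvature and no more. A slack variable with a large enough penalty restores the bound $\rho(t)$ under (5), for arbitrary $C^2$ constraints.

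All these results are local, and we have not estimated the neighborhood of convergence. The constraints in Example 4.4 are not analytic. We do not know whether (5) suffices for the unmodified method whenever the constraints are convex and real analytic.
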